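# Stability under Noise Is Undecidable for Inexact Sign-Newton Tracking Flows and Reflected Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two discontinuous flows that are meant to reach a minimizer in finite time. One is a sign-Newton flow that uses an approximate inverse Hessian to track a quadratic cost drifting at constant velocity. The other is an obliquely reflected flow that minimizes a linear cost over the orthant. For each flow, in one fixed and large dimension, we show that no algorithm separates instances in which all solutions converge in finite time from instances in which all solutions from an open cone diverge linearly. From sufficiently distant initial points, the divergence survives disturbances that grow like $t^{3/4}$. For the sign flow, the result covers Euler discretization and holds for every positive tolerance on the inverse Hessian. For the reflected flow, it shows that positive recurrence of semimartingale reflected Brownian motion is undecidable, even with identity covariance, as conjectured by Gamarnik and Katz.

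## 1 Introduction

A discontinuous vector field can bring its solutions to a minimizer in finite time. Cortés (2006) proved this for the normalized and signed gradient flows. Romero and Benosman (2019) introduced Newton-like versions, together with a Lyapunov inequality for checking finite-time stability of differential inclusions. They left discretization, constraints and time-varying costs for future work. In each of these settings, one would like a test that tells whether a given flow works once it is sampled and exposed to noise.

For constraints, the same question has a long history in queueing theory. A flow with constant drift, reflected at the boundary of the orthant and driven by noise, is a semimartingale reflected Brownian motion (SRBM). Dupuis and Williams (1994) showed that it is positive recurrent if all noiseless paths converge to the origin. Explicit necessary and sufficient conditions are known up to dimension three (Bramson, Dai and Harrison 2010). In dimension six, the SRBM can be positive recurrent although a noiseless path diverges (Bramson 2011).

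Several deterministic stability problems are undecidable. Blondel, Bournez, Koiran and Tsitsiklis (2001) treated saturated linear iterations. More recently, Korda (2026) and Shevchenko, Liu and Liu (2026) treated polynomial vector fields.

The closest work is by Gamarnik and Katz (2010). They proved that convergence of the noiseless reflected flow is undecidable when the initial point and the dimension are part of the input. They conjectured undecidability of three further problems: the same problem in a fixed dimension, convergence from all initial points, and positive recurrence of the SRBM. For the last one, they identified the obstacle: a random path has to carry out a computation correctly for an infinite time.

### Statement of Contribution

We prove all three conjectures. We then deduce that there is no complete convergence test for an inexact sign-Newton flow tracking a drifting quadratic, or for its Euler discretization.

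We construct a reflected flow whose size grows geometrically while a computation is running, and decays once it has stopped. Relative to this size, Brownian errors decay geometrically, and the computation uses memory slowly enough to tolerate them. If the machine halts, all paths converge, including those that do not start from a meaningful configuration.

Several ingredients come from earlier work. The recursive restarting of a simulation is due to Hooper (1966). The affine encoding of stacks follows Koiran, Cosnard and Garzon (1994), and the use of a validity coordinate follows Blondel et al. (2001). Our clock is a variant of the spiral of Bernard and El Kharroubi (1991). Gamarnik and Katz also drive their simulation by a clock.

## 2 Finite-Time Convergence under Discretization and Noise

We write $\|\cdot\|$ for the maximum norm and $a_+=\max\{a,0\}$. The set-valued sign $\operatorname{Sgn}$ acts coordinatewise, with $\operatorname{Sgn}(0)=[-1,1]$.

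Consider the cost $f(t,x)=\frac12(x-vt)^\top H(x-vt)$ and the flow
$$\dot x=-P\operatorname{sign}(\nabla f(t,x)),\tag{1}$$
where $H$ and $P$ are symmetric positive definite. For $P=H^{-1}$ and $v=0$, this is the second flow of Romero and Benosman with exponents $(p,r)=(1,-1)$, up to a constant factor. With $P=H^{-1}$ the gradient coordinates decouple, and finite-time tracking holds exactly when $\|Hv\|<1$. We are interested in $P\approx H^{-1}$.

Let $\nu\ge0$ be continuous and nondecreasing. A *$\nu$-solution* of (1) is a continuous function satisfying
$$x(t)=x(0)-P\int_0^t s+e(t),\qquad s(t)\in\operatorname{Sgn}\big(\nabla f(t,x(t))+e'(t)\big)\ \text{ a.e.},$$
where $s$ is measurable and $\|e(t)\|,\|e'(t)\|\le\nu(t)$. Filippov solutions are the case $\nu=0$. Linearly interpolated Euler iterates are $\nu$-solutions with $\nu$ proportional to the step size. Gradient errors enter through $e'$, and Brownian forcing through $e$.

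**Definition 1.** The flow (1) is *robustly convergent* if there is a constant $C$ such that, for every $\nu$, every $\nu$-solution satisfies
$$\|x(t)-vt\|\le C\nu(t)\qquad\text{for all }t\ge C\|x(0)\|.$$
It is *robustly divergent* if there are $x^\circ\ne0$ and $\delta,\gamma>0$ such that, for every $\varrho>0$, every $\nu$-solution with
$$\|x(0)-\varrho x^\circ\|\le\delta\varrho,\qquad \nu(t)\le\delta\varrho^{1/4}(\varrho+t)^{3/4}$$
satisfies $\|x(t)-vt\|\ge\gamma(\varrho+t)$ for all $t\geq 0$.

For the constrained problem, let $\theta\in\mathbb R^n$ and $R\in\mathbb R^{n\times n}$, and let $e$ be continuous with $e(0)=0$. A *reflected path with disturbance $e$* is a continuous solution of the Skorokhod problem
$$z(t)=z(0)+\theta t+e(t)+Ry(t)\ \ge 0.\tag{2}$$
Here each *regulator* $y_i$ is continuous and nondecreasing, starts at $0$, and increases only when $z_i=0$. If $e=0$, we call $z$ a *fluid path*. When $\bar y=-R^{-1}\theta$ is positive, fluid paths follow the preconditioned subgradient flow $\dot z\in-R(\bar y+N_{\mathbb R^n_+}(z))$ for minimizing $\bar y^\top z$ over the orthant, where $N_{\mathbb R^n_+}$ is the normal cone.

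The matrix $R$ is *completely-$\mathcal S$* if each principal submatrix maps some positive vector to a positive vector. In that case, for every nonsingular covariance, (2) has a weak solution with $e$ a Brownian motion, and this solution is unique in law (Taylor and Williams 1993). This is the SRBM. It is *positive recurrent* if, from every initial point, each neighborhood of the origin has finite expected hitting time.

**Problem 1.** Given rational data, solve the following tasks:

1. Decide whether (1) is robustly convergent, knowing that it is either robustly convergent or robustly divergent.
2. Decide whether the SRBM (2) is positive recurrent.

## 3 A Family of Flows with Undecidable Stability

Fix a deterministic counter machine $\mathcal U$ whose halting problem on inputs $N\in\mathbb N$ is undecidable (Minsky 1967).

**Theorem 1.** *There are a dimension $n$ and an algorithm that computes, from $N$, rational data $(\theta,R,z^\circ)$ in dimension $n$ with the following properties. The matrix $R$ is completely-$\mathcal S$ and invertible, and $R^{-1}\theta<0$.*

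*(a) If $\mathcal U$ halts on $N$, every fluid path is zero from some time on. The SRBM is positive recurrent for every nonsingular covariance.*

*(b) Otherwise, there are $\delta,\gamma>0$ such that, for every $\varrho>0$, every reflected path with*
$$\|z(0)-\varrho z^\circ\|\le\delta\varrho,\qquad\|e(t)\|\le\delta\varrho^{1/4}(\varrho+t)^{3/4}$$
*satisfies $\|z(t)\|\ge\gamma(\varrho+t)$ for all $t\geq0$. For every nonsingular covariance, the SRBM started at $\varrho z^\circ$ obeys this lower bound with probability tending to one as $\varrho\to\infty$. In particular, it is not positive recurrent.*

**Theorem 2.** *There is an algorithm that computes, from $N$ and a rational $\eta\in(0,1)$, rational data $(H,P,v)$ in dimension $2n$ with $H\succ0$ and*
$$(1-\eta)H^{-1}\preceq P\preceq(1+\eta)H^{-1},$$
*such that (1) is robustly convergent if $\mathcal U$ halts on $N$, and robustly divergent otherwise.*

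*Proof of Theorems 1 and 2.* See the supplementary material, Appendix D. ∎

Thus neither task in Problem 1 can be solved by an algorithm. Theorem 1 also gives the other two conjectures of Gamarnik and Katz, since convergence of fluid paths from $z^\circ$ and convergence from all points are each equivalent to halting. By Theorem 2, for any fixed step size, it is undecidable whether the Euler discretization of (1) has bounded tracking error from every initial point.

## 4 Worked Example: The Clock

Consider (2) with $e=0$ and
$$\theta=-\begin{pmatrix}1\\1\\1\end{pmatrix},\qquad R=\begin{pmatrix}1&8/7&0\\0&1&1+\mu\\8&0&1\end{pmatrix},\qquad\mu>0.$$
Starting from $(0,\tau,0)$, exactly one regulator runs at a time, at unit rate. The path moves along the boundary through
$$(0,\tau,0)\to(0,0,7\tau)\to(\tau,0,0)\to(0,\mu\tau,0),$$
which takes time $9\tau$. If $\mu<1$, it reaches the origin at time $9\tau/(1-\mu)$. If $\mu>1$, it diverges linearly.

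In the full construction, each revolution performs one step of a machine. The effective value of $\mu$ is $1+\epsilon$ while the machine runs, and $1-\epsilon$ after it stops. Brownian increments over a revolution have order $\sqrt\tau$, so the relative error in step $k$ is roughly $(1+\epsilon)^{-k/2}$. The machine stores only $O(\log^2k)$ symbols at that step, so these errors stay below the precision it needs.

## 5 Conclusions and Future Work

For the two flows studied here, undecidability persists in the presence of nondegenerate noise. Every algorithmically decidable sufficient condition for their stability, whether based on a Lyapunov inequality or not, must miss some stable instances.

The dimension is large, and we have not computed it. The smallest dimension in which positive recurrence is undecidable remains unknown. Theorem 2 uses a nonzero drift $v$ and places no bound on the condition number of $H$. We make no claim about static or uniformly well-conditioned costs.

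# Supplementary Material

## A Reflected Paths and Filippov Differential Inclusions

From now on, $R$ has unit diagonal. We call $X_i=z_i-y_i$ the *input* of coordinate $i$. For $t'\le t$, the one-dimensional reflection formulas are
$$y_i(t)-y_i(t')=\max_{t'\le s\le t}\big(X_i(t')-X_i(s)-z_i(t')\big)_+,\tag{3}$$
$$z_i(t)=\max\Big\{z_i(t')+X_i(t)-X_i(t'),\ \max_{t'\le s\le t}\big(X_i(t)-X_i(s)\big)\Big\}.\tag{4}$$
Writing $\Delta$ for increments over $[t',t]$, we use three consequences without further comment:

- If $X_i$ is nondecreasing, then $y_i$ is constant.
- If $X_i$ is nonincreasing, then $z_i(t)=(z_i(t')+\Delta X_i)_+$ and $\Delta y_i=(-z_i(t')-\Delta X_i)_+$.
- If $X_i$ falls at rate at most $\rho$, then $y_i$ grows at rate at most $\rho$.

Both (1) and (2) are invariant under simultaneous scaling of space, time and disturbances.

**Assumption 1.** There is $b>0$ such that $b_i>|\theta_i|+\sum_{j\ne i}(-R_{ij})_+b_j$ for all $i$.

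**Lemma 1.** *Under Assumption 1, $R$ is completely-$\mathcal S$, and each regulator $y_i$ of a fluid path is $b_i$-Lipschitz. Every solution of*
$$\dot z=\theta+R\lambda,\qquad\lambda_i\in\tfrac{b_i}2\big(1-\operatorname{Sgn}(z_i)\big)\tag{5}$$
*enters the orthant in finite time and is a fluid path from then on. In particular, a fluid path starts from every point of the orthant.*

*Proof.* For each nonempty index set $E$ we have $R_{EE}b_E>0$, which gives the first claim.

By (3), $\Delta y_i\le|\theta_i|\Delta t+\sum_{j\ne i}(-R_{ij})_+\Delta y_j$. Choosing $i$ to maximize $\Delta y_i/b_i$ shows that this maximum is at most $\Delta t$.

The inclusion (5) has global solutions, since its right-hand side is bounded and upper semicontinuous with nonempty compact convex values (Filippov 1988). When $z_i<0$, we have $\lambda_i=b_i$, so $\dot z_i$ is bounded below by a positive constant. Hence the orthant is reached and never left. Inside it, take $y=\int\lambda$. ∎

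Call an index set $E$ *tame* if it is empty or the entrywise absolute value $|I-R_{EE}|$ has spectral radius less than one. Call a point of the orthant tame if its set of zero coordinates is tame. Subsets of tame sets are tame, so the tame points form a relatively open set. The next lemma localizes the contraction argument of Harrison and Reiman (1981).

**Lemma 2.** *Under Assumption 1, let $\mathcal C$ be a compact set of tame points and let $T>0$. There is $C_1$ such that the following holds. Let $z$ be a fluid path that stays in $\mathcal C$ on $[0,T]$, and let $\tilde z$ be a reflected path with disturbance $e$. If*
$$\delta=\|z(0)-\tilde z(0)\|+\max_{[0,T]}\|e\|$$
*is below a threshold independent of the two paths, then $\|z-\tilde z\|\le C_1\delta$ on $[0,T]$.*

*Proof.* By compactness, there is $\gamma>0$ such that $\{i:z_i\le2\gamma\}$ is tame at every point of $\mathcal C$. Divide $[0,T]$ into a fixed number of intervals on which any fluid path moves by at most $\gamma$.

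On an interval starting at $t'$, put $E=\{i:z_i(t')\le2\gamma\}$. As long as $\|z-\tilde z\|\le\gamma$, the regulators outside $E$ are constant for both paths. Let $D_i$ be the largest difference between the two increments of regulator $i$ since $t'$. By (3),
$$D_E\le\big(\|z(t')-\tilde z(t')\|+2\delta\big)\mathbf 1+|I-R_{EE}|\,D_E.$$
Since $E$ is tame, both $D_E$ and $\|z-\tilde z\|$ are at most a constant times $\|z(t')-\tilde z(t')\|+\delta$. Iterate over the intervals. For small $\delta$, the difference never reaches $\gamma$. ∎

Define $\nu$-solutions of $\dot z\in w-A\operatorname{Sgn}(z)$ as in Section 2. The following is a standard consequence of homogeneity; compare Levant (2005).

**Lemma 3.** *If every solution of $\dot z\in w-A\operatorname{Sgn}(z)$ tends to zero, there is $C$ such that every $\nu$-solution satisfies $\|z(t)\|\le C\nu(t)$ for $t\ge C\|z(0)\|$.*

*Proof.* There are $T,\delta>0$ such that every $\delta$-solution on $[0,T]$ with $\|z(0)\|=1$ reaches norm $1/2$. Otherwise, let $T\to\infty$ and $\delta\to0$. The Arzelà–Ascoli theorem and weak compactness of the sign selections give an exact solution with $\|z\|\ge1/2$ forever.

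Fix $t$ and a constant $\bar\nu>\nu(t)$, and put $\rho=2\bar\nu/\delta$. On any subinterval of $[0,t]$, the path is a $2\bar\nu$-solution. By scaling, whenever $\|z(t')\|\ge\rho$, the norm halves within time $T\|z(t')\|$, unless time $t$ comes first.

If $t\ge2T\|z(0)\|$, the path therefore visits the ball of radius $\rho$ by time $t$. Its last such visit is at most $T\rho$ before $t$. Since the vector field is bounded, $\|z(t)\|\le C\bar\nu$. Let $\bar\nu\downarrow\nu(t)$. ∎

## B A Computation That Tolerates Decaying Errors

A *stack machine* has finitely many control states, stacks, letters and rules. A rule specifies a control state and a possibly empty prefix of each stack. It replaces these by a new state and new prefixes. Two rules with the same state must require different first letters on some stack. Stack contents may be finite or infinite. The machine stops when no rule applies.

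**Lemma 4.** *From $N$ one can compute a stack machine, whose numbers of states, stacks, letters and rules do not depend on $N$, and a finite configuration, such that:*

*(a) If $\mathcal U$ halts on $N$, there is no infinite run from any configuration.*

*(b) Otherwise, the run from the given configuration is infinite, and its stacks have height $O(\log^2k)$ after $k$ steps.*

*Proof.* Represent each counter of $\mathcal U$ by the number of leading 1s on a stack, and add a history stack. We use four operations.

- **Open** pushes $1^N0$ on the input counter, $0$ on the other counters, and a start symbol on the history stack.
- **Step** reads the current state of $\mathcal U$ from the top of the history stack, performs one transition, and pushes the name of that transition there. It stops the machine if $\mathcal U$ has halted.
- **Undo** pops a transition name and reverses that transition.
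- **Close** pops the words pushed by Open.

An operation that cannot be performed stops the machine. Using two further stacks $S_0,S_1$, define the following program, for $i\in\{0,1\}$.

```
Main: repeat forever { push 1 on S_0; call P_0 }

P_i:  1. Open; push 0 on S_(1-i)
      2. while S_i begins with 1:
            pop S_i; Step; call P_(1-i); push 1 on S_(1-i)
      3. while S_(1-i) begins with 1:
            pop S_(1-i); call P_(1-i); Undo; push 1 on S_i
      4. pop S_(1-i); Close; return
```

Return addresses are kept on another stack. Procedure $P_i$ can return only to line 2 or 3 of $P_{1-i}$, or to Main if $i=0$. Only the words in Open and Close depend on $N$.

The *budget* of a call of $P_i$ is the number $j\le\infty$ of leading 1s on $S_i$. For finite $j$, its subcalls have budgets $0,\dots,j-1$ and then $j-1,\dots,0$. By induction, a call with finite budget either stops the machine or returns with all stacks restored.

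For (b), start in Main with $S_0=0$ and the other stacks empty. No operation fails. A call with budget $j$ takes at least $2^j$ steps and adds $O((j+1)(j+N+1))$ letters. This gives the height bound.

For (a), let $\mathcal U$ halt in fewer than $j_0$ steps. A call with budget at least $j_0$, including an infinite budget, stops the machine, because it attempts $j_0$ steps of a fresh simulation.

Suppose that some run is infinite. Every call made during it has budget below $j_0$, and so returns with the stacks restored. The run cannot be in Main, where budgets keep increasing. Each execution of loop 2 ends, because its successive calls have increasing budgets. Each execution of loop 3 ends, because its calls have finite and decreasing budgets. The run must therefore make infinitely many returns that match no call made during the run.

Consider such a return from $P_i$, with $j$ leading 1s on $S_i$. Whether it resumes in line 2 or line 3, the caller goes on to make a call with budget at least $j-1$ if $j\geq1$. It then returns with at least $j+1$ leading 1s on $S_{1-i}$. Thus the budgets are unbounded, a contradiction. ∎

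A *circuit* is a list of functions on $\mathbb R^m$, called gates, of the form
$$\pi_k(\xi)=\Big(\alpha_k+\langle a_k,\xi\rangle+\sum_{l<k}W_{kl}\pi_l(\xi)\Big)_+,\qquad 1\le k\le M.\tag{6}$$

**Proposition 1.** *There are fixed $m$ and $M$ for which one can compute, from $N$, a rational circuit, output indices $o(0),\dots,o(m)$ and a rational point $\xi^\circ\in[0,1]^m$ with the following properties. The functions $\phi=\pi_{o(0)}$ and $\psi_i=\pi_{o(i)}$ take values in $[0,1]$, and:*

*(a) If $\mathcal U$ halts on $N$, there is $k_1$ such that $\phi(\xi^k)=0$ for all $k\ge k_1$, along every sequence $\xi^{k+1}=\mu_k\psi(\xi^k)$ with $\mu_k>0$ and with $\mu_k=1$ whenever $\phi(\xi^k)=1$.*

*(b) Otherwise, for every $\lambda\in(0,1)$ there is $\delta>0$ such that $\phi(\xi^k)=1$ for all $k$, whenever $\xi^0=\xi^\circ$ and $\|\xi^{k+1}-\psi(\xi^k)\|\le\delta\lambda^k$ for all $k$.*

*Proof.* Take the machine of Lemma 4, with alphabet $\{0,\dots,q-1\}$. Put $\beta=2q+1$ and $J_\sigma(t)=(2\sigma+1+t)/\beta$. The intervals $J_\sigma[0,1]$ are disjoint and lie in $[1/\beta,1-1/\beta]$. For a word $w=\sigma_1\cdots\sigma_j$, put $J_w=J_{\sigma_1}\circ\dots\circ J_{\sigma_j}$.

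Encode a finite stack $w$ by $J_w(1/2)$. Assign disjoint closed subintervals of $[0,1]$ to the control states, and encode each state by the midpoint of its interval. Add a flag coordinate $\xi_*$, equal to $1$ in encoded configurations. Let $\xi^\circ$ encode the configuration of Lemma 4.

A rule $\rho$ with prefixes $w_i\to w_i'$ has a *box*, the product of its control interval and the intervals $J_{w_i}[0,1]$. These boxes are disjoint. Let $L^\rho$ be the affine map that applies $J_{w_i'}J_{w_i}^{-1}$ to stack coordinate $i$ and writes the code of the new control state.

Let $\zeta^\rho_i$ be affine coordinates in which the box is the unit cube. Put
$$D_\rho(\xi)=4\beta\min\big\{\xi_*,\ \min_i\zeta_i^\rho,\ \min_i(1-\zeta_i^\rho)\big\}.$$
At most one $D_\rho$ is positive at any point. With $[t]=t_+-(t-1)_+$, define
$$\phi=\sum_\rho[D_\rho],\qquad\psi_*=\sum_\rho[D_\rho-1],\qquad\psi_i=\sum_\rho\big[\min\{L_i^\rho,D_\rho\}\big]\quad(i\neq *).$$
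These functions take values in $[0,1]$. Since $\min\{s,t\}=s-(s-t)_+$, they are outputs of a circuit whose size does not depend on $N$.

(a) Associate with $t\in[0,1]$ the longest word, possibly infinite, all of whose prefixes $w$ satisfy $t\in J_w[0,1]$. This turns an orbit of the maps $L^\rho$ within the boxes into a run of the machine. By Lemma 4(a) and compactness of the boxes, such orbits have bounded length.

If $\xi_*^{k+1}>0$, then $D_\rho(\xi^k)>1$ for some $\rho$. Hence $\phi(\xi^k)=1$, and step $k$ is an exact application of $L^\rho$ within its box. So the flag vanishes within a bounded number of steps. From then on $\phi=0$ and $\psi=0$.

(b) Let $\bar\xi^k$ encode the infinite run, let $\rho_k$ be its rules, and let $n_i(k)$ be its stack heights. We have $D_{\rho_k}(\bar\xi^k)\ge4$. Hence $D_{\rho_k}\ge2$ on a ball around $\bar\xi^k$ whose radius $\delta_0$ does not depend on $k$.

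On this ball $\phi=1$, the map $\psi$ returns the exact flag and control state, and it multiplies the error in stack coordinate $i$ by $\beta^{n_i(k)-n_i(k+1)}$. As long as the earlier terms have stayed in these balls,
$$\beta^{n_i(k)}|\xi^k_i-\bar\xi_i^k|\le\delta\sum_{j\ge0}\lambda^j\beta^{n_i(j+1)}.$$
The series converges because $n_i(j)=O(\log^2j)$. For small $\delta$, induction keeps every error below $\delta_0$. ∎

## C Embedding the Circuit in a Reflected Flow

For the circuit of Proposition 1, define
$$\kappa_k=1+2|\alpha_k|+4\|a_k\|_1+4\sum_{l<k}|W_{kl}|\kappa_l,\qquad\bar\kappa=\max_k\kappa_k,\qquad K=80\bar\kappa.$$
Let $\epsilon>0$ be a small rational number and put $\epsilon'=14\epsilon/(15-8\epsilon)$.

The state consists of a clock $c\in\mathbb R^3$, timers $d\in\mathbb R^6$, registers $u\in\mathbb R^m$, a feedback coordinate $h$, buffers $p\in\mathbb R^m$ and gates $g\in\mathbb R^M$. Thus $n=10+2m+M$. A hat denotes the regulator of a coordinate. Put $\hat d_0=\hat c_2$ and $\omega_l=\hat d_{l-1}-\hat d_l$ for $1\le l\le 6$. Up to additive constants, the fluid equations are
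$$\begin{aligned}
c_1&=-t+\tfrac87\hat c_2+\hat c_1,\\
c_2&=-t+(2-\epsilon)\hat c_3+\hat c_2,\\
c_3&=-t+8\hat c_1+\epsilon'h+\hat c_3,\\
d_l&=l\hat c_1-\hat c_2+\hat d_l,\\
u_i&=(1+\epsilon)\hat g_{o(i)}-2\omega_1+\omega_2-K\omega_4+\omega_5-\omega_6+\hat u_i,\\
h&=\hat g_{o(0)}-K\omega_4-2(t-\hat c_2)+\hat h,\\
p_i&=2\omega_1-2\omega_3-\omega_4-\hat u_i+\hat p_i,\\
g_k&=\langle a_k,p\rangle-\sum_{l<k}W_{kl}\hat g_l-\alpha_k\omega_3+\kappa_k(\omega_1-20\omega_2+\omega_3-\omega_5+\omega_6)+\hat g_k.
\end{aligned}\tag{7}$$
Substituting the equations for $h$ and $p$ into those for $c_3$ and $g$ defines $\theta$ and $R$. The diagonal of $R$ consists of ones.

In this appendix, constants depend only on the circuit, not on $\epsilon$ or on the path. All statements are for sufficiently small $\epsilon$. The restrictions on $\epsilon$ come from finitely many explicit estimates and algebraic conditions, so an admissible value can be computed from $N$.

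**Lemma 5.** *Assumption 1 holds with $b$ independent of $\epsilon$. Moreover, $\det R>0$ and $R^{-1}\theta<0$. A point with $c\ne0$ is tame if all its registers are positive or all its gates are positive.*

*Proof.* These are finitely many open conditions on $(\theta,R)$, so it suffices to take $\epsilon=0$.

In the order $c,d,u,h,p,g$, every negative entry of $R$ lies below the diagonal. We can therefore choose the $b_i$ successively.

Subtract from each gate row the combination of buffer rows that was substituted into it. In the order $c,d,g,u,h,p$, the resulting matrix is block triangular. Its diagonal blocks are ones and the clock block, whose determinant is $135/7$.

The following rates solve $\theta+R\bar y=0$, and they give each $\omega_l$ the rate $1/9$.

| Regulator | Rate |
|---|---|
| $\hat c$ | $(1,7,1)/9$ |
| $\hat d_l$ | $(7-l)/9$ |
| $\hat g_k$ | $\gamma_k:=2\kappa_k+\alpha_k/9+\sum_{l<k}W_{kl}\gamma_l$ |
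| $\hat u_i$ | $(K+1)/9-\gamma_{o(i)}$ |
| $\hat h$ | $(K+4)/9-\gamma_{o(0)}$ |
| $\hat p_i$ | $(K+2)/9-\gamma_{o(i)}$ |

By induction, $\kappa_k\le\gamma_k\le3\kappa_k$. Hence all the rates are positive.

Finally, consider the directed graph of nonzero off-diagonal entries of $R$. Each of its cycles contains either all three clock coordinates, or both a register and a gate. For the zero set $E$ of a point as in the statement, $|I-R_{EE}|$ is therefore nilpotent. ∎

In particular, fluid paths and their regulators have speeds bounded independently of $\epsilon$. Define the clock amplitude
$$r=c_1+c_2+c_3/7.$$
The clock is in *phase $k$* if $c_k=0<c_{k+1}$, with indices modulo 3. The three phases partition the nonzero boundary points of $\mathbb R^3_+$.

**Lemma 6.** *Along a fluid path, $c$ reaches the boundary of $\mathbb R_+^3$ within time $2\min_kc_k(0)$ and stays there. From then on, $|\dot r|\le C\epsilon$ a.e.*

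*While $c\ne0$, the phases follow each other cyclically. A cycle of phases 1, 2, 3 starts at a point $c=(0,\tau,0)$, and its phases last $\tau$, $(7+O(\epsilon))\tau$ and $(1+O(\epsilon))\tau$. For $k=1,2$, the regulator $\hat c_k$ grows at unit rate in phase $k$ and is constant in the other phases.*

*Proof.* In the interior, all three coordinates fall at rate $1+O(\epsilon)$. So the boundary is reached and cannot be left.

In phase $k$, the regulator $\hat c_{k+1}$ is constant. The input of $c_k$ therefore falls, $c_k$ stays at zero, and $\hat c_k$ grows at rate $1+O(\epsilon)$. This rate is exactly $1$ for $k=1,2$. The input of $c_{k-1}$ then rises, so $\hat c_{k-1}$ is constant. Consequently $c_{k+1}$ falls until phase $k+1$ begins.

Up to $O(\epsilon)$, the velocities in the three phases are $(0,-1,7)$, $(1/7,0,-1)$ and $(-1,1,0)$, and $\dot c_2=-1$ exactly in phase 1. This gives the durations and $\dot r=O(\epsilon)$. On $\{r=0\}$ we have $\dot r=0$ a.e. ∎

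**Lemma 7.** *There is $C_0\ge10\bar\kappa$ such that every fluid path satisfies $\|z(t)\|\le C_0r(t)$ for all sufficiently large $t$.*

*Proof.* Say that $X$ has *slope* $\gamma$ if
$$|X(t)-X(t')-\gamma(t-t')|\le C\big(r(t)+\epsilon(t-t')\big)$$
whenever $t\ge t'$ and $t'$ is sufficiently large. Slopes add. An $O(\epsilon)$-Lipschitz function has slope $0$. By Lemma 6, so does any function that is eventually $O(r)$.

Suppose that the input of a coordinate has slope $-\gamma<0$. If $C\epsilon<\gamma/2$, then (4) shows that the coordinate is eventually $O(r)$. Its regulator then has slope $\gamma$. The bound on the coordinate also holds if a nondecreasing function is subtracted from the input.

Inverting the clock block shows that $\hat c$ has slopes $(1,7,1)/9$. We now apply the preceding observation successively.

The timer inputs have slopes $(l-7)/9<0$. So $d=O(r)$, and each $\omega_l$ has slope $1/9$. The input of $p_i$ is a function of slope $-1/9$ minus $\hat u_i$, so $p=O(r)$. By induction on $k$, the input of $g_k$ has slope $-\gamma_k$, so $g=O(r)$. Finally, the slopes of the inputs of $u_i$ and $h$ are the negatives of the rates in Lemma 5. Hence these coordinates are $O(r)$ as well. ∎

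For $\tau>0$ and $\xi\in[0,2]^m$, let $\Sigma(\tau,\xi)$ be the set of states with
$$c=(0,\tau,0),\quad d=0,\quad p=0,\quad h=0,\quad u=\tau\xi,\quad\tfrac12\kappa_k\tau\le g_k\le5\kappa_k\tau.$$
Let $\Sigma$ be the union of these sets.

**Lemma 8.** *(a) A fluid cycle that starts in $\Sigma(\tau,\xi)$ visits only tame points. It ends in $\Sigma(\tau',\xi')$, where*
$$\tau'=\big(1-\epsilon+2\epsilon\phi(\xi)\big)\tau,\qquad\tau'\xi'=(1+\epsilon)\tau\psi(\xi).\tag{8}$$

*(b) There is $T_0\ge1$ such that, if $c(0)$ is on the boundary and $0<\|z(0)\|\le C_0r(0)$, then some cycle starts in $\Sigma$ before time $T_0r(0)$.*

*Proof.* Consider an arbitrary cycle of amplitude $\tau$. Primes refer to the next cycle, so $\tau'=(1+O(\epsilon))\tau\in[\tau/2,2\tau]$. Phase 2 lasts at least $6.5\tau$. Call its first six subintervals of length $\tau$ *slots* $1,\dots,6$.

*Step 1: timers.* At cycle starts, $d_l'\le(d_l-\tau/2)_+$. If $d=0$ at the start of a cycle, then $d_l=l\tau$ at the start of phase 2. It follows that $\dot\omega_l$ is the indicator of slot $l$ throughout the cycle. Assume this from now on.

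*Step 2: buffers.* Since $\hat g$ is nondecreasing, $\hat u_i$ grows at rate at most $2$ in slot 1 and is constant in slots 2 and 3. This holds whatever the gates are doing. The input of $p_i$ therefore has rate in $[0,2]$ in slot 1, rate $0$ in slot 2, rate $-2$ in slot 3, rate at most $-1$ in slot 4, and rate at most $0$ elsewhere.

Hence $p_i'\le(p_i-\tau)_+$ at cycle starts. Assume from now on that $p=0$ there. Then $p$ rises in slot 1 to a value $\tau\xi$ with $\xi\in[0,2]^m$, stays constant in slot 2, and returns to zero in slot 3. It is zero at all other times, and $\|\dot p\|\le2$.

*Step 3: gates.* Induction on $k$ and the choice of $\kappa_k$ give the following rates for the input of $g_k$.

| Time | Rate of the input, divided by $\kappa_k$ |
|---|---|
| slots 1 and 3 | in $[1/2,\,3/2]$ |
| slot 2 | in $[-30,\,-10]$ |
| slot 5 | in $[-3/2,\,-1/2]$ |
| slot 6 | $1$ |
| all other times | $0$ |

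In particular, $\hat g_k$ moves only in slots 2 and 5, at rates at most $30\kappa_k$ and $\frac32\kappa_k$. At successive ends of slot 2,
$$g_k'\le\big(g_k+\tfrac52\kappa_k\tau+\tfrac32\kappa_k\tau'-10\kappa_k\tau'\big)_+\le(g_k-\tau)_+.$$

*Step 4: registers and feedback.* The inputs of $u_i$ and $h$ can rise only in slots 5 and 2. Between one slot 4 and the next, their total rise is at most $4\bar\kappa\tau+61\bar\kappa\tau'\le69\bar\kappa\tau'$. During the next slot 4, they fall by $80\bar\kappa\tau'$. At successive ends of slot 4, we thus have $u_i'\le(u_i-\tau)_+$ and $h'\le(h-\tau)_+$.

*Step 5: regular cycles.* Call a cycle *regular* if $d$ and $p$ vanish at its start, $g$ vanishes at the end of slot 2, and $u$ and $h$ vanish at the end of slot 4. In such a cycle, slot 5 begins with
$$g_k=\tau\big(\kappa_k-\alpha_k-\langle a_k,\xi\rangle\big).$$
The gate inputs decrease throughout slot 5, so the regulator increments over that slot satisfy
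$$\Delta\hat g_k=\Big(\tau\alpha_k+\tau\langle a_k,\xi\rangle+\sum_{l<k}W_{kl}\Delta\hat g_l\Big)_+.$$
By (6), $\Delta\hat g_k=\tau\pi_k(\xi)$. At the end of slot 6, therefore,
$$u=(1+\epsilon)\tau\psi(\xi),\qquad h=\tau\phi(\xi),\qquad\kappa_k\tau\le g_k\le\tfrac52\kappa_k\tau.$$
These values stay constant for the rest of the cycle, except that $h$ falls to zero at rate $2$ in phase 3. Thus every regular cycle ends in $\Sigma$.

*Proof of (a).* Start in $\Sigma(\tau,\xi)$. In slot 1, $\hat u_i$ gains $2\tau-\tau\xi_i$, so $p$ rises to exactly $\tau\xi$. Slot 2 begins with $g_k\le6.5\kappa_k\tau$, so it empties the gates. Slot 4 begins with $u_i,h\le61\bar\kappa\tau$, so it empties these coordinates. The cycle is regular.

By (7), phase 2 lasts $7\tau+\epsilon'\tau\phi(\xi)$, and phase 3 lasts $\tau_3=\tau+\epsilon'\tau\phi(\xi)/7$. In phase 3, $\hat c_3$ gains $\tau_3+\epsilon'\tau\phi(\xi)$. Hence
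$$\tau'=(1-\epsilon)\tau_3+(2-\epsilon)\epsilon'\tau\phi(\xi)=\big(1-\epsilon+2\epsilon\phi(\xi)\big)\tau,$$
which proves (8).

All registers are positive in slots 2 and 5, except possibly at their left endpoints. At all other times, including those endpoints, all gates are positive. Tameness follows from Lemma 5.

*Proof of (b).* Suppose that $r$ stays within a factor of two of $r(0)$. Each cycle then lasts at most $20r(0)$. Once the earlier steps are complete, each cycle lowers the quantities in the next of Steps 1–4 by at least $r(0)/4$, until they vanish.

Since $\|z(0)\|\le C_0r(0)$ and the speed is bounded, a regular cycle is completed before time $T_0r(0)$, with $T_0$ independent of $\epsilon$. For small $\epsilon$, Lemma 6 does keep $r$ within a factor of two over this time. ∎

## D Proof of the Main Results: Theorems 1 and 2

Put $\ell=\lceil T_0\rceil$ and $T=20\ell$. Fix a rational $\epsilon$ small enough for Appendix C, and so small that the bound in Lemma 6 gives $|\dot r|\le1/(2T)$. Constants may now depend on $\epsilon$. Let $z^\circ$ be the point of $\Sigma(1,\xi^\circ)$ with $g_k=\kappa_k$. Lemmas 1 and 5 give the stated properties of $R$.

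### Theorem 1(a)

Consider a fluid path after the time from which Lemmas 6 and 7 apply, and suppose $r(t)>0$. By Lemma 8(b), a cycle starts in $\Sigma$ within time $T_0r(t)$. Subsequent cycles obey (8).

By Proposition 1(a), after $k_1$ more cycles we have $\phi=0$, and every further cycle multiplies the amplitude by $1-\epsilon$. So $r$ vanishes by time $t+Cr(t)$, with $C$ independent of $t$.

The amplitude cannot leave zero afterwards. Indeed, if $r(t')=0$ and $r>0$ on $(t',t'']$, the bound just proved fails for $t$ close to $t'$. By Lemma 7, $z$ is zero from some time on.

Dupuis and Williams (1994, Theorem 2.6) proved that if $R$ is completely-$\mathcal S$ and every fluid path tends to zero, then the SRBM is positive recurrent for every nonsingular covariance. This completes (a).

### Theorem 1(b)

We first show that errors transverse to $\Sigma$ do not accumulate.

**Lemma 9.** *There is $C_2$ such that the following holds for all sufficiently small $\delta_1,\delta_2>0$. Suppose $\phi(\psi^j(\xi))=1$ for $0\le j<\ell$. Let $\tilde z$ be a reflected path that starts within $\delta_1\tau$ of $\Sigma(\tau,\xi)$, with disturbance at most $\delta_2\tau$ on $[0,T\tau]$. Then there are $t'\in[\tau,T\tau]$, $\tau'\ge(1+\epsilon/2)\tau$ and $\xi'$ such that*
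$$\operatorname{dist}\big(\tilde z(t'),\Sigma(\tau',\xi')\big)\le C_2\delta_2\tau',\qquad\|\xi'-\psi^\ell(\xi)\|\le C_2\delta_1.$$
*Moreover, $\|\tilde z\|\ge\tau/10$ on $[0,t']$.*

*Proof.* By scaling, take $\tau=1$. Consider all states visited during $[0,T]$ by fluid paths starting in $\Sigma$ with amplitude $1$. This set is compact, by Lemma 1, the Arzelà–Ascoli theorem and (3). On it $r\ge1/2$, and its points are tame by Lemma 8(a). Let $\mathcal C$ be a compact tame neighborhood of it in the orthant.

Let $\bar z$ be a fluid path from a point of $\Sigma(1,\xi)$ nearest to $\tilde z(0)$. Let $z$ be a fluid path from $\tilde z(0)$ itself. Lemma 2 gives $\|z-\bar z\|\le C_1\delta_1$ on $[0,T]$. So $z$ stays in $\mathcal C$, and a second application gives $\|\tilde z-z\|\le C_1\delta_2$. Since $\|\bar z\|\ge1/6$, the lower bound on $\|\tilde z\|$ follows.

The clock of $z$ reaches the boundary within time $2\delta_1$. At that time its amplitude is close to $1$ and $\|z\|\le C_0r$. By Lemma 8, every cycle of $z$ that starts during $[2T_0,T]$ starts exactly in $\Sigma$.

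By (8), $\bar z$ completes its $\ell$-th cycle at a time $\bar t\in[9\ell,15\ell]$, in $\Sigma((1+\epsilon)^\ell,\psi^\ell(\xi))$. At time $\bar t-2C_1\delta_1$, its coordinates $c_1,c_2$ exceed $C_1\delta_1$, so $z$ is in phase 3. At time $\bar t+2C_1\delta_1$, its coordinates $c_2,c_3$ exceed $C_1\delta_1$, so $z$ is in phase 1.

Hence a cycle of $z$ starts at some time $t'$ in between, and $z(t')\in\Sigma(\tau',\xi')$ for some $\tau',\xi'$. We have $\|z(t')-\bar z(\bar t)\|=O(\delta_1)$ and $\|\tilde z(t')-z(t')\|\le C_1\delta_2$. The remaining claims follow. ∎

Now suppose that $\mathcal U$ does not halt on $N$. By scaling, take $\varrho=1$. Let $\tilde z$ start within $\delta$ of $z^\circ$, with $\|e(t)\|\le\delta(1+t)^{3/4}$. Put $\Lambda=1+\epsilon/2$.

We apply Lemma 9 repeatedly, starting from $(t_0,\tau_0,\xi^0)=(0,1,\xi^\circ)$. After $k$ applications,
$$\tau_k\ge\Lambda^k,\qquad t_k\le T\sum_{j<k}\tau_j\le\frac{2T}\epsilon\tau_k.$$
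On $[t_k,t_k+T\tau_k]$, the increments of $e$ are therefore at most $C_3\delta\tau_k^{3/4}$. In the next application we may take
$$\delta_2^{(k)}=C_3\delta\Lambda^{-k/4},\qquad\delta_1^{(k)}=C_2\delta_2^{(k-1)}\ \ (k\geq1),\qquad\delta_1^{(0)}=\delta.$$

It remains to check the hypothesis on $\phi$. Form the sequence
$$\xi^0,\psi(\xi^0),\dots,\psi^{\ell-1}(\xi^0),\ \xi^1,\psi(\xi^1),\dots,\ \xi^k,\psi(\xi^k),\psi^2(\xi^k),\dots$$
Its error at position $j$ is at most $C_4\delta\lambda^j$, where $\lambda=\Lambda^{-1/(4\ell)}$ and $C_4$ does not depend on $k$. For small $\delta$, Proposition 1(b) gives $\phi=1$ along the whole sequence. The induction therefore continues forever, and $t_k\to\infty$.

On $[t_k,t_{k+1}]$ we obtain $\|\tilde z(t)\|\ge\tau_k/10\ge\gamma(1+t)$, for a fixed $\gamma>0$. This proves the deterministic statement.

For a Brownian motion $B$, the random variable $\Xi=\sup_t\|B(t)\|/(1+t)^{3/4}$ is almost surely finite. For $\varrho\ge1$, the disturbance condition holds on the event $\{\Xi\le\delta\varrho^{1/4}\}$, whose probability tends to one. On this event, the SRBM started at $\varrho z^\circ$ never enters the open ball of radius $\gamma\varrho$. It is therefore not positive recurrent. ∎

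### Theorem 2

*Step 1: from reflection to signs.* The inclusion (5) has the form
$$\dot z\in w-A\operatorname{Sgn}(z),\qquad A=\tfrac12R\operatorname{diag}(b),\quad w=\theta+\tfrac12Rb.\tag{9}$$
If $\mathcal U$ halts, all its solutions converge, by Lemma 1 and Theorem 1(a).

Suppose that $\mathcal U$ does not halt. By scaling, take $\varrho=1$ and $\nu(t)=\delta(1+t)^{3/4}$. Consider a $\nu$-solution that starts within $\delta$ of $z^\circ$, and put $y=\int\lambda$.

When $z_i<-\nu$, we have $\lambda_i=b_i$, so the drift of $z_i$ is positive. Considering the last time before $t$ at which $z_i\ge-\nu(t)$ gives $z_i(t)\ge-3\nu(t)$. When $z_i>\nu$, we have $\lambda_i=0$.

It follows that $(z-\nu\mathbf 1)_+$ is a reflected path with regulator $y$ and disturbance at most $7\nu$. It starts within $2\delta$ of $z^\circ$, and its norm is at most $\|z\|$. For small $\delta$, Theorem 1(b) shows that (9) is robustly divergent.

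*Step 2: placing the eigenvalues.* By Lemma 5, $\det A>0$. Rescaling one coordinate by a positive rational preserves both alternatives, so we may assume $\det A=1$.

Sourour (1986) proved that a nonscalar invertible matrix over a field factors over that field as $F_1F_2$, with any prescribed eigenvalues for the two factors whose total product is its determinant. Choose distinct rationals $\mu_1,\dots,\mu_n\in(1,1+\eta)$. Write $A=F_1F_2$ over $\mathbb Q$, where $F_1$ has eigenvalues $\mu_i$ and $F_2$ has eigenvalues $1/\mu_i$. These factors can be found by exhaustive search.

Put $G=F_1+F_2-I-A$ and consider
$$\dot z=w-As-2G\big(\tfrac12s-\sigma\big),\qquad\dot\zeta=\tfrac12s-\sigma,\tag{10}$$
where $s\in\operatorname{Sgn}(z)$ and $\sigma\in\operatorname{Sgn}(\zeta)$.

Along exact solutions, $\zeta$ vanishes from some time on, and then $z$ solves (9). In the halting case, Lemma 3 therefore shows that (10) is robustly convergent.

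Along a $\nu$-solution with $\|\zeta(0)\|\le\nu(0)$, the argument of Step 1 gives $\|\zeta\|\le3\nu$. Thus $\|\int_0^t(\frac12s-\sigma)\|\le5\nu(t)$, and $z$ is a $C\nu$-solution of (9). In the nonhalting case, (10) is therefore robustly divergent.

The matrix of (10) is
$$\hat A=\begin{pmatrix}A+G&-2G\\-\frac12I&I\end{pmatrix},$$
and
$$\det(\mu I-\hat A)=\det\big(\mu^2I-\mu(I+A+G)+A\big)=\det(\mu I-F_1)\det(\mu I-F_2).$$
Its $2n$ eigenvalues are distinct rationals in $(1-\eta,1+\eta)$. Hence $\hat A=SDS^{-1}$, with $S$ rational and $D$ rational and diagonal. Set
$$H=SS^\top,\qquad P=S^{-\top}DS^{-1},\qquad v=-H^{-1}\begin{pmatrix}w\\0\end{pmatrix}.$$
Then $HP=\hat A$ and $(1-\eta)H^{-1}\preceq P\preceq(1+\eta)H^{-1}$. The change of variables $(z,\zeta)=H(x-vt)$ turns (1) into (10), and changes all error bounds only by constant factors. This proves Theorem 2. ∎
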